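# Recovering Semidefinite Cuts in Discretization Approaches for Non-Convex Mixed-Integer Quadratically Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretization replaces a non-convex mixed-integer quadratically constrained quadratic program (MIQCQP) by a mixed-integer programming (MIP) relaxation. This hides the positive semidefinite (PSD) and reformulation-linearization (RLT) cuts on which global solvers rely. We ask whether general-purpose MIP cuts can derive them again.

For the *doubly discretized normalized multiparametric disaggregation technique* (D-NMDT), they cannot do so efficiently. For every large depth $L$ there is a number $\alpha$ such that every branch-and-cut proof of the linearized inequality $(x-\alpha y)^2\ge-2^{-L}$ has size $2^{\Omega(L^{1/3})}$. Proofs may branch on single binary variables and use arbitrary split cuts, but no objective cutoff.

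We then consider a *fully disaggregated* formulation with the same binary variables and the same relaxation error, which is larger by a factor $O(L)$. There, polynomially many lift-and-project cuts recover any PSD or RLT cut up to the order of the relaxation error. At sufficient depth, they also simulate spatial branch-and-cut to any prescribed accuracy. The overhead is polynomial for bisection, and quasi-polynomial for arbitrary hyperplane branching with a linear objective. The upper bounds concern the existence of short proofs, not their computation.

## 1 Introduction

In this work, we study what a MIP solver can prove about an MIQCQP once the problem has been discretized. Beach, Burlacu, Bärmann, Hager and Hildebrand [5, 6] developed compact MIP relaxations for this purpose, among them D-NMDT, which refines the technique of Castro [9]. They compared these relaxations by size, error and sharpness. In their experiments, the best relaxations still fell behind a spatial branch-and-cut solver, most clearly on dense instances. They pointed out that the MIP solver has lost access to RLT and PSD cuts [2, 16, 20], and left the reintroduction of such cuts as future work.

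These cuts are valid for the MIP relaxation up to its error, so the solver's own cuts imply them eventually. The question is how many are needed, and we show that the answer depends on how the products are disaggregated.

**Contribution.** Let $n$ be the number of variables and $L$ the depth.

1. For D-NMDT with $n=2$, a single PSD cut can require branch-and-cut proofs of size $2^{\Omega(L^{1/3})}$ (Theorem 1). This holds for branching on single binary variables together with arbitrary, reusable split cuts, without an objective cutoff.
2. For the fully disaggregated formulation F-NMDT, every PSD or RLT cut follows from $(nL)^{O(1)}$ lift-and-project cuts, up to a relative error of $4^{-L}$ (Theorem 2).
3. Suppose a spatial branch-and-cut tree with $T$ leaves proves a dual bound, and $L$ is large enough for the desired accuracy. Then lift-and-project cuts on F-NMDT prove the bound to that accuracy. They number $T\,(nL)^{O(1)}$ for bisection, and $(nL)^{O(1)}T^{O(\log nL)}$ for hyperplane branching with a linear objective (Theorem 3). No converse simulation is possible (Proposition 1).

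Exponential lower bounds for cutting planes and split cuts are known from monotone interpolation [19, 11, 12], and recently for Lovász–Schrijver proofs with squares [21]. They concern hard combinatorial problems, whereas our instance is a convex quadratic in two variables. Our argument does not use interpolation. It is closer to the restriction-and-width method for resolution [7].

For the upper bounds, the closest work is by Grigoriev, Hirsch and Pasechnik [15]. They derive $Y(Y-1)\ge0$ for an integer form $Y$ by cubic reasoning, in size polynomial in the magnitude of the coefficients. That magnitude is exponential in $L$ here. Digit-wise reasoning about arithmetic also appears in [1, 17], and the benefit of extended formulations for split cuts is studied in [8].

**Outline.** Sections 2 and 3 fix the proof systems and the core relaxations. Section 4 recalls D-NMDT and introduces F-NMDT. Section 5 contains the analysis. One combinatorial lemma is proved in Appendix A.

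## 2 MIP Formulations

We consider MIQCQPs of the form
$$\min\ f(x)\quad\text{s.t.}\quad q_r(x)\ge0\ \ (r\in R),\qquad x\in[0,1]^n,\tag{1}$$
where $f$ and the $q_r$ have degree at most two. A binary variable is expressed by $x_i^2-x_i\ge0$. For an affine function $\ell$, we write $\ell^\circ$ for its linear part and $\|\ell\|$ for the sum of the absolute values of the coefficients of $\ell^\circ$. We also set $\|\ell\|_*:=\|\ell\|+|\ell(0)|$.

Let the polytope $P$ be the linear programming (LP) relaxation of a MIP formulation with binary variables $\boldsymbol\beta$.

**Definition 1.** An inequality $c\ge0$ is a *split cut* for $P$ [10] if, for some integral $(\pi,\pi_0)$, it is valid for both $P\cap\{\pi^\top\boldsymbol\beta\le\pi_0\}$ and $P\cap\{\pi^\top\boldsymbol\beta\ge\pi_0+1\}$. It is a *lift-and-project cut* [3] if the disjunction is $\beta_j=0$ or $\beta_j=1$.

A *derivation* of $c\ge0$ adds cuts one at a time until $c\ge0$ is valid. Each cut may use all earlier ones. We write $\operatorname{len}(P,c)$ for the least number of lift-and-project cuts in a derivation.

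A *branch-and-cut proof* may add split cuts at any node and branch on single binary variables, until $c\ge0$ is valid at all leaves. Its *size* is the number of cuts plus the number of branchings.

The following lemma is known [11, 4].

**Lemma 1.** *Let $H\ge0$ be valid for $P$. If $c\ge0$ is derivable from $P\cap\{H=0\}$ with $s$ cuts, then for all large $M$, $c+MH\ge0$ is derivable from $P$ with $s$ cuts from the same disjunctions. Consequently, a branch-and-cut proof of size $s$ yields a derivation with at most $s$ cuts, each from a disjunction used in the proof.*

*Proof.* Let $P'\subseteq P$ be a polytope and $c'\ge0$ be valid for $P'\cap\{H=0\}$. Checking the vertices shows that $c'+MH\ge0$ is valid for $P'$ for all large $M$. Apply this to both sides of each disjunction in turn, and finally to $c$.

At a branching on $\beta_j$, we obtain $c+M\beta_j\ge0$ and $c+M(1-\beta_j)\ge0$ from the two subtrees. Then $c\ge0$ is a lift-and-project cut. ∎

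## 3 Core Relaxations

### 3.1 McCormick Envelopes

For $w\in\mathbb R^N$, we call $w_a$ and $1-w_a$ *literals*. For a polynomial $p(w)$ of degree at most two, let $\langle p\rangle$ be the affine function obtained by replacing each monomial $w_aw_b$ by a new variable $W_{ab}=W_{ba}$. The McCormick envelopes [18] of all products form the polytope
$$\mathcal M:=\{(w,W):\langle\xi\xi'\rangle\ge0\text{ for all literals }\xi,\xi'\}.$$
At every point of $\mathcal M$, affine functions $\omega,\omega'$ of $w$ satisfy the following.

- **(M1)** If $\omega$ and $\omega'$ are nonnegative on $[0,1]^N$, then $\langle\omega\omega'\rangle\ge0$.
- **(M2)** $|\langle\omega\omega'\rangle-\omega\omega'|\le\frac14\|\omega\|\|\omega'\|$.
- **(M3)** If $\omega$ is nonnegative on $[0,1]^N$ and vanishes at the point, then $\langle\omega\omega'\rangle=0$.

Property (M1) holds because such functions are nonnegative combinations of literals. Property (M2) follows from $|W_{ab}-w_aw_b|\le\frac14$. For (M3), apply (M1) to $\omega$ and $K\pm\omega'$ with $K$ large.

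### 3.2 PSD Cuts, RLT Cuts and Spatial Trees

A *PSD cut* is the linearization of $\ell(x)^2\ge0$ with $\ell$ affine. An *RLT cut* is the linearization of $\ell(x)\ell'(x)\ge0$ for valid linear inequalities $\ell,\ell'\ge0$.

**Definition 2.** A *spatial tree* for a bound $\tau$ on (1) is a binary tree whose inner nodes branch into $g\ge0$ and $-g\ge0$, for affine functions $g(x)$. At a leaf, let $\mathcal G$ consist of $1$, all $x_i$ and $1-x_i$, the affine $q_r$, and the branching inequalities on the path to the leaf. Each leaf carries a polynomial identity
$$\chi(f-\tau)-(1-\chi)=\sum_r\mu_rq_r+\sum_{g,g'\in\mathcal G}\mu_{gg'}\,gg'+\sum_k\ell_k^2\tag{2}$$
with $\chi\in\{0,1\}$, $\mu\ge0$ and affine $\ell_k$. The *weight* $\Gamma$ of the tree is the maximum over all leaves of $\sum\mu_{gg'}\|g\|_*\|g'\|_*+\sum\|\ell_k\|^2$.

Identity (2) is a dual solution of the node relaxation with PSD and RLT cuts. It prunes by bound if $\chi=1$ and by infeasibility if $\chi=0$. By passing to a basic solution, we may assume that it has $O(n^2)$ terms, without increasing the weight.

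## 4 MIP Relaxations for Non-Convex MIQCQPs

Both relaxations discretize every variable once, as
$$x_i=\sum_{j=1}^L2^{-j}\beta_{ij}+\Delta_i,\qquad\beta_{ij}\in\{0,1\},\quad\Delta_i\in[0,2^{-L}].\tag{3}$$
We call the $\beta_{ij}$ *digits* and the $\Delta_i$ *residuals*.

### 4.1 Doubly Discretized NMDT

We write $u\sim AB$ if $u$ satisfies the McCormick envelope of $AB$, with the bounds on $A$ and $B$ obtained by interval arithmetic.

**Definition 3 (D-NMDT [6]).** For variables $x,y$ discretized as in (3) and $\lambda\in[0,1]$, the terms $xy$ and $x^2$ are relaxed by
$$\begin{aligned}
z_{xy}&=\textstyle\sum_j2^{-j}(u_j+v_j)+\Delta_{xy},&\Delta_{xy}&\sim\Delta_x\Delta_y,\\
u_j&\sim\beta^x_j\,(\lambda\Delta_y+(1-\lambda)y),&v_j&\sim\beta^y_j\,((1-\lambda)\Delta_x+\lambda x),\\
z_{xx}&=\textstyle\sum_j2^{-j}u^x_j+\Delta_{xx},&\Delta_{xx}&\sim\Delta_x\Delta_x,\qquad u^x_j\sim\beta^x_j\,(x+\Delta_x).
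\end{aligned}\tag{4}$$
The term $y^2$ is relaxed in the same way as $x^2$.

### 4.2 Fully Disaggregated NMDT

D-NMDT multiplies digits by whole variables. We also multiply them by each other, as in the classical linearization of bounded integer products [22].

**Definition 4 (F-NMDT).** Let $N:=n(L+1)$, and let $w\in[0,1]^N$ consist of all digits and all scaled residuals $2^L\Delta_i$. By (3), $x$ is a linear function of $w$. The MIP relaxation *F-NMDT* of (1) is
$$\min\ \langle f\rangle\quad\text{s.t.}\quad\langle q_r\rangle\ge0\ \ (r\in R),\qquad(w,W)\in\mathcal M,\qquad\boldsymbol\beta\text{ binary}.\tag{5}$$

For binary $\boldsymbol\beta$, only the products of two residuals are inexact, just as in (4). Hence both relaxations have the same projection onto the digits, the variables and their products, and so they give the same dual bound. An affine function $\ell(x)$ has the same norm $\|\ell\|$ in $x$ and in $w$. Its residual coefficients contribute $2^{-L}\|\ell\|$ to that norm.

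## 5 Theoretical Analysis

Table 1 summarizes the comparison.

| MIP relax. | Binaries | Constraints for all products | Max. error | Proof size for one PSD cut |
|---|---|---|---|---|
| D-NMDT | $nL$ | $O(n^2L)$ | $2^{-2L-2}$ | $2^{\Omega(L^{1/3})}$ for some cut, with $n=2$ |
| F-NMDT | $nL$ | $O(n^2L^2)$ | $2^{-2L-2}$ | $O(n^4L^4)$ for every cut |

**Table 1.** The two relaxations. The tolerances for the last column are those of Theorems 1 and 2.

### 5.1 A Lower Bound for D-NMDT

**Theorem 1.** *There is a constant $\kappa>0$ such that, for every sufficiently large $L$, some multiple $\alpha\in(0,1)$ of $2^{-L}$ has the following property. Let $P$ be the LP relaxation of depth-$L$ D-NMDT for $x^2$, $xy$ and $y^2$ on $[0,1]^2$, with any $\lambda\in[0,1]$. Then every branch-and-cut proof of*
$$z_{xx}-2\alpha z_{xy}+\alpha^2z_{yy}+2^{-L}\ge0\tag{6}$$
*from $P$, in the sense of Definition 1, has size at least $2^{\kappa L^{1/3}}$. This remains true if we add to $P$ the constraint $x\ge\alpha y$ and finitely many tangents $z_{xx}\ge2ax-a^2$ and $z_{yy}\ge2ay-a^2$.*

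Inequality (6) is valid for the MIP relaxation, even with $4^{-L}$ in place of $2^{-L}$. Once $x\ge\alpha y$ is added, it is also a weakened RLT cut.

We choose $\alpha$ so that many digits of $y$ fall into one column of the long multiplication $\alpha y$. A proof of (6) must in effect multiply the sum of that column by $x$. We show that each cut can make progress on this only at a small fraction of the feasible points.

**A family of feasible points.** Let $m:=\lfloor\kappa_0L^{1/3}\rfloor$, where the constant $\kappa_0>0$ is fixed at the end. Choose a prime $\nu$ with $2m<\nu\le4m$, and set
$$p_j:=2\nu j+(j^2\bmod\nu),\qquad j=1,\dots,2m.$$
These numbers form a Sidon set [13], that is, the differences $p_j-p_k$ with $j\ne k$ are pairwise distinct. All these differences exceed $\nu$ in absolute value. Define
$$t:=p_{2m}+2,\qquad\gamma_j:=2^{-p_j},\qquad Y(b):=\sum_j\gamma_jb_j,\qquad\alpha:=\sum_k2^{p_k-t},\qquad\delta:=2^{-\lfloor L/2\rfloor}.$$
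Then $t=O(m^2)$ and $\alpha<\frac12$. For large $L$ we have $2t\le\lfloor L/2\rfloor$.

Let $B:=\{b\in\{0,1\}^{2m}:\sum_jb_j=m\}$ and $X:=B\times B$. For $(b,b')\in X$, put
$$y=Y(b),\qquad x=\alpha Y(b)+\delta Y(b')=m2^{-t}+\sum_{j\ne k}b_j2^{-(t+p_j-p_k)}+\delta Y(b').\tag{7}$$
No two summands on the right share a binary position, and all positions lie between $1$ and $L$. So each digit of $x$ and $y$ is either constant on $X$ or a copy of one coordinate of $(b,b')$. Moreover, $2^{-t}\le x\le\frac12$.

Let $\varphi(b,b')\in P$ be the point with these digits, zero residuals and exact products. For every affine $c$, the function $c\circ\varphi$ lies in the space
$$\mathcal V:=\operatorname{span}\big\{gh:\ g\in\{1,b_j,b'_j\},\ h\in\{1,Y(b),Y(b')\}\big\}.$$

We group the coordinates of each of the two blocks into $m$ *pairs* $\{2i-1,2i\}$. Let $Q\subseteq B$ be the set of vectors with exactly one $1$ in every pair. For $\sigma\in Q\times Q$ and a set $F$ of pairs from either block, the *face* $X(\sigma,F)$ consists of the points of $X$ that agree with $\sigma$ on $F$. On this face, every coordinate outside $F$ has mean $\frac12$. We write $\bar\varphi_F\in P$ for the mean of $\varphi$ over the face, suppressing $\sigma$.

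**Directions that decrease (6).** For $e\in\mathbb R^{2m}$ with $Y(e)=0$, we define a direction $d(e)$ in the space of $P$. It adds $e_j$ to each variable $u^x$ whose digit is a copy of $b_j$, and adds $\lambda e_j$ to $v_{p_j}$. It adjusts $z_{xx}$ and $z_{xy}$ according to (4) and leaves all other variables unchanged.

By (7), the copies of $b_j$ in $x$ have total place value $\alpha\gamma_j-2^{-t}$. Hence $d(e)$ changes $z_{xx}$ by $-2^{-t}\sum_je_j$, and it does not change $z_{xy}$.

For a pair $i$ of the first block, let $e^i$ have the entries $-\theta_i$ and $1+\theta_i$ on that pair and zeros elsewhere, where $\theta_i:=\gamma_{2i}/(\gamma_{2i-1}-\gamma_{2i})\le1$. Then $Y(e^i)=0$, and the entries of $e^i$ sum to one. Thus $d_i:=d(e^i)$ decreases the left-hand side of (6) by $2^{-t}$. Set $C:=2^{4m+t+3}/\delta$.

**Lemma 2.** *Let $|F|\le m/3$, and let $i,k\notin F$ be pairs of the first block.*

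*(a) Every defining inequality $c\ge0$ of $P$ satisfies $c^\circ(d_i)\ge-C\,c(\bar\varphi_F)$.*

*(b) Every affine $c$ that is nonnegative on $\varphi(X)$ satisfies $|c^\circ(d_i)-c^\circ(d_k)|\le C\,c(\bar\varphi_F)$.*

*Proof.* (a) The direction $d_i$ preserves all equations. It affects only two kinds of inequalities.

The first kind are the McCormick inequalities of a variable whose value on $\varphi(X)$ is $b_j\cdot\rho x$, with $\rho\in\{1,\lambda\}$ and $j$ in pair $i$. This variable changes by at most $2\rho$. Each of its four inequalities has slack at least $\rho2^{-t}$ for one of the two values of $b_j$, and hence on half of the face. As $C\ge2^{t+2}$, the claim follows.

The second kind are the tangents for $z_{xx}$, whose slack on $\varphi(X)$ is $(x-a)^2$. Exchanging the entries of pair $i$ changes $x$ by at least $2^{-2t}$. Since $|X|\le2^{4m}$, the mean slack is at least $2^{-4m-4t-2}$. This suffices, because $z_{xx}$ changes by $2^{-t}$ and $C\ge2^{4m+3t+2}$.

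(b) On the face, $0\le c\circ\varphi\le M:=2^{4m}c(\bar\varphi_F)$. Choose vectors $b',b''$ in the second factor of the face that differ by an exchange within one pair. Then $\zeta:=\delta(Y(b')-Y(b''))$ satisfies $|\zeta|\ge\delta2^{-t}$. The function
$$\psi(b):=c(\varphi(b,b'))-c(\varphi(b,b''))$$
is affine in $b$, and $|\psi|\le M$ on the first factor of the face. So $\psi^\circ$ is at most $2M$ in absolute value on any exchange of two coordinates outside $F$.

The vector $e:=e^i-e^k$ has sum zero, and its positive entries sum to at most $3$. It is therefore a combination of such exchanges with total weight at most $3$. This gives $|\psi^\circ(e)|\le6M$.

Now consider the digits and product variables in $\varphi(b,b')-\varphi(b,b'')$. The products of copies of $b_j$ with $x$ contribute $\zeta b_j$, up to the factor $\lambda$. All others depend on $b$ at most through $Y(b)$. Since $Y(e)=0$, we obtain $\psi^\circ(e)=\zeta\,c^\circ(d(e))$, and the claim follows. ∎

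**Typical points.** The next two lemmas describe how one cut and one disjunction behave near a uniformly random $\sigma\in Q\times Q$. Lemma 3 is where the limited supply of products in D-NMDT enters. We prove it in Appendix A.

**Lemma 3.** *There is a number $A=2^{O(m^3)}$ such that the following holds for every nonnegative $c\in\mathcal V$. With probability $1-2^{-\Omega(m)}$, there is a set $G'$ of at most $m/10$ pairs such that $c\le A\,c(\sigma)$ on $X(\sigma,G')$. The implied constants are absolute.*

**Lemma 4.** *Let $h$ be affine in $(b,b')$, and let $m\ge30$. With probability at least $1-e^{-m/400}$, every set $G'$ of at most $m/10$ pairs is contained in a set $G$ of at most $m/3$ pairs such that the mean of $h$ on $X(\sigma,G)$ is at least $h(\sigma)$.*

*Proof.* Write $h(\sigma)=h_0+\sum_{i=1}^{2m}h_i\epsilon_i$ with independent uniform signs $\epsilon_i$, one for each pair, and $h_1\ge h_2\ge\dots\ge0$. Then $h(\sigma)$ minus the mean on $X(\sigma,G)$ equals $\sum_{i\notin G}h_i\epsilon_i$.

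By Hoeffding's maximal inequality, all partial sums of the $\epsilon_i$ are at most $m/10$, except with probability $e^{-m/400}$. After we delete the indices in $G'$, the partial sums are at most $m/5$. Delete also the first $\lceil m/5\rceil$ remaining indices with $\epsilon_i=1$, or all of them if there are fewer. Let $G$ be the set of deleted indices.

All partial sums outside $G$ are now nonpositive. Summation by parts gives $\sum_{i\notin G}h_i\epsilon_i\le0$. ∎

*Proof of Theorem 1.* By Lemma 1, it suffices to consider a derivation by split cuts $c_1,\dots,c_S\ge0$ in which $c_S\ge0$ is (6). All these cuts are nonnegative on $\varphi(X)$.

Suppose that $S\le2^{\kappa_1m}$ for a small absolute constant $\kappa_1\in(0,1)$. By a union bound, some $\sigma$ satisfies Lemma 3 for all $c_s\circ\varphi$ and Lemma 4 for both sides of all $S$ disjunctions. Fix this $\sigma$, and put $\varphi_0:=\varphi(\sigma)$. We claim that
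$$c_s^\circ(d_i)\ \ge\ -C\,c_s(\bar\varphi_F)-s\,CA\,c_s(\varphi_0)\tag{8}$$
for all $s$, all $F$ with $|F|\le m/3$, and all pairs $i\notin F$ of the first block. By Lemma 2(a), the defining inequalities of $P$ satisfy (8) with $s=0$. We proceed by induction on $s$.

Let $h\ge0$ be the side of the $s$-th disjunction that contains $\varphi_0$. By Farkas' lemma,
$$c_s=\sum_r\mu_r\tilde c_r+\mu h+\mu_0$$
with nonnegative multipliers, where the $\tilde c_r$ are defining inequalities and earlier cuts. Lemmas 3 and 4 give a set $G$ with
$$|G|\le m/3,\qquad c_s(\bar\varphi_G)\le A\,c_s(\varphi_0),\qquad h(\bar\varphi_G)\ge h(\varphi_0)\ge0.$$
Choose a pair $k\notin F\cup G$ of the first block. The direction $d_k$ does not change any digit, so $h^\circ(d_k)=0$. The induction hypothesis for $G$ and $k$ yields
$$\begin{aligned}
c_s^\circ(d_k)&\ge-C\sum_r\mu_r\tilde c_r(\bar\varphi_G)-(s-1)CA\sum_r\mu_r\tilde c_r(\varphi_0)\\
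&\ge-C\,c_s(\bar\varphi_G)-(s-1)CA\,c_s(\varphi_0)\ \ge\ -s\,CA\,c_s(\varphi_0).
\end{aligned}$$
Lemma 2(b), applied to $F$, $i$ and $k$, now gives (8).

On $\varphi(X)$ we have $c_S=\delta^2Y(b')^2+2^{-L}\le2\delta^2$, while $c_S^\circ(d_i)=-2^{-t}$. So (8) implies $2^{-t}\le2\delta^2C(1+SA)$, that is,
$$2^{\lfloor L/2\rfloor}\le2^{4m+2t+4}(1+SA)=2^{O(m^3)}.$$
This is false if $\kappa_0$ is small enough. Hence $S>2^{\kappa_1m}$. ∎

**Remark 1.** In the space of $(x,z_{xx})$, the sawtooth epigraph relaxation of [5] is implied by the bounds on $x$ and finitely many tangents. Theorem 1 therefore also applies to the tightened variant T-D-NMDT of [6], provided that the cuts do not involve the auxiliary sawtooth variables. ⋄

### 5.2 Recovering PSD and RLT Cuts in F-NMDT

We now work in the space of F-NMDT. For a polytope $P\subseteq\mathcal M$ and an affine function $D(w)$, let
$$P[D]:=P\cap\{\langle D\omega\rangle=0\text{ for all affine }\omega\}.$$
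On $P[D]$, we may compute modulo $D$ inside every product. The following lemma allows us to distinguish cases according to the sign of an affine function at polynomial cost.

**Lemma 5.** *Let $\ell$ be affine in $x$, and let $\eta:=2^{-L}\|\ell\|$. There are $O(N^3)$ decompositions $\ell=D_e+\ell_e$ into affine functions of $w$, with $D_e$ depending only on the digits, such that the following hold.*

*(i) On $[0,1]^N$, each $\ell_e$ is nonnegative, nonpositive, or* small*. Here, small means that $\|\ell_e\|\le2\eta$ and $|\ell_e|\le2\eta$.*

*(ii) For every polytope $P\subseteq\mathcal M$ and every affine $c$,*
$$\operatorname{len}(P,c)\le O(N^4)+\sum_e\operatorname{len}(P[D_e],c).$$

*Proof.* If $\ell$ has constant sign on the cube, take $D=0$. Otherwise, let $u$ be the power of two with $\eta/(2N)<u\le\eta/N$. Write the part of $\ell$ that depends on the digits as a constant plus a nonnegative combination of literals, with one literal per digit.

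Expand the coefficients in binary. List all resulting terms of place value at least $u$ as $u_1\xi_1,\dots,u_V\xi_V$, where the $u_v$ are nonincreasing powers of two. Then $1\le V=O(N(L+\log N))=O(N^2)$. Put
$$u_0:=u_1,\qquad A_v:=\sum_{s\le v}u_s\xi_s,\qquad R_v:=\ell-A_v.$$
The range of $R_v$ on the cube is $[r,r+\|R_v\|]$, where $r:=\min\ell$ does not depend on $v$. For $v\ge1$, we have
$$\|R_{v-1}\|=\|R_v\|+u_v,\qquad\|R_v\|\le2Nu_v+\eta\le4Nu_v,\qquad\|R_V\|\le2\eta.$$
Hence, for $v\ge1$, the set
$$J_v:=\{a\in u_v\mathbb Z:-\|R_v\|-u_v\le a+r\le u_v\}$$
has at most $4N+3$ elements.

*Step 1: quadratic inequalities.* For all $v$, all $a\in J_v$ and all $\omega\in\{\pm1,\pm w_1,\dots,\pm w_N\}$, we derive
$$\langle(A_v-a)(A_v-a+u_v\omega)\rangle\ge0.\tag{9}$$
By convex combination, (9) then also holds for $\rho\omega$ with $|\rho|\le1$. For $v=0$, the inequality is valid because $A_0=0$ and $a\in u_0\mathbb Z$.

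For $v\ge1$, we show that (9) is a lift-and-project cut on $\xi_v$, given the inequalities for $v-1$. By (M3), on the two sides of the disjunction its left-hand side equals $\langle E(E+u_v\omega)\rangle$, where $E=A_{v-1}-a'$ and $a'\in\{a,a-u_v\}$.

Write $a'=a_0+\theta u_{v-1}$ with $a_0\in u_{v-1}\mathbb Z$ and $0\le\theta<1$. Note that $a'+r\in[-\|R_{v-1}\|-u_v,\,u_v]$. If $\theta=0$, then $a_0\in J_{v-1}$, and we are done.

Otherwise, $\theta$ and $1-\theta$ are at least $u_v/u_{v-1}$. Both $a_0$ and $a_0+u_{v-1}$ are then within $u_{v-1}-u_v$ of $a'$, so they lie in $J_{v-1}$. With $E_0:=A_{v-1}-a_0$ and $E_1:=E_0-u_{v-1}$, we have $E=(1-\theta)E_0+\theta E_1$ and
$$E(E+u_v\omega)=(1-\theta)^2E_0\Big(E_0+\frac{u_v\omega}{1-\theta}\Big)+\theta^2E_1\Big(E_1+\frac{u_v\omega}{\theta}\Big)+2\theta(1-\theta)E_0(E_0-u_{v-1}).$$
All three terms are covered by (9) for $v-1$.

Step 1 uses $O(N^4)$ cuts. Afterwards, $H_{v,a}:=\langle(A_v-a)^2\rangle$ is nonnegative, and the face $\{H_{v,a}=0\}$ is contained in $P[A_v-a]$.

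*Step 2: the cases.* We build an acyclic graph of states $(v,a)$, starting from $(0,0)$. A state is *terminal* if $v=V$ or if $a+R_v$ is nonnegative or nonpositive on the cube. A non-terminal state $(v-1,a)$ has the children $(v,a)$ and $(v,a+u_v)$. Such a state satisfies $-\|R_{v-1}\|<a+r<0$, so $a$ and $a+u_v$ lie in $J_v$. There are thus $O(N^3)$ states.

Each terminal state gives a decomposition $D_e:=A_v-a$, $\ell_e:=a+R_v$. If $\ell_e$ takes both signs, then $v=V$ and $\ell_e$ is small. This proves (i).

By Step 1 and Lemma 1, we can derive $c+MH_{v,a}\ge0$ for all terminal states, with a common $M$ and $\sum_e\operatorname{len}(P[D_e],c)$ cuts. By (M3), $H_{v-1,a}$ equals $H_{v,a}$ where $\xi_v=0$, and it equals $H_{v,a+u_v}$ where $\xi_v=1$. So one lift-and-project cut passes the inequality from two children to their parent. At the root we have $H_{0,0}=0$, which proves (ii). ∎

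**Theorem 2.** *Let $P\subseteq\mathcal M$ be a polytope, and let $\ell,\ell'$ be affine in $x$, with arbitrary real coefficients.*

*(a) The inequality $\langle\ell^2\rangle\ge-4^{-L}\|\ell\|^2$ is derivable with $O(N^4)$ lift-and-project cuts.*

*(b) If $\ell\ge0$ and $\ell'\ge0$ are valid for $P$, then $\langle\ell\ell'\rangle\ge-4^{-L}\|\ell\|\|\ell'\|$ is derivable with $O(N^7)$ lift-and-project cuts.*

*Proof.* (a) Apply Lemma 5. On $P[D_e]$, we have $\langle\ell^2\rangle=\langle\ell_e^2\rangle$. This is nonnegative by (M1) if $\ell_e$ has constant sign. It is at least $-\eta^2$ by (M2) if $\ell_e$ is small.

(b) Apply Lemma 5 to $\ell$ and, within each case, to $\ell'$, with $\eta':=2^{-L}\|\ell'\|$. In each resulting case, $\langle\ell\ell'\rangle=\langle\ell_e\ell'_{e'}\rangle$, and both $\ell_e\ge0$ and $\ell'_{e'}\ge0$ are valid. Up to symmetry, there are four possibilities.

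- One factor is nonpositive on the cube. Then it vanishes, and the product is zero by (M3).
- Both factors are nonnegative on the cube. Then (M1) applies.
- Both factors are small. Then (M2) gives the lower bound $-\eta\eta'$.
- The factor $\ell_e$ is nonnegative on the cube and $\ell'_{e'}$ is small. Then $\ell_e$ is a nonnegative combination of $1$ and literals, in which the residual literals have total weight $\eta$. For a digit literal $\xi$, the inequality $\langle\xi\ell'_{e'}\rangle\ge0$ is a lift-and-project cut by (M3). For a residual literal, (M2) gives $\langle\xi\ell'_{e'}\rangle\ge-\eta'/2$. So at most $N$ cuts yield the lower bound $-\eta\eta'/2$.

The total number of cuts is $O(N^4)+O(N^3)\big(O(N^4)+O(N^3)N\big)=O(N^7)$. ∎

**Corollary 1.** *For large $L$, inequality (6) follows from F-NMDT with $O(L^4)$ lift-and-project cuts. From D-NMDT, which has the same binary variables and the same dual bound, it requires branch-and-cut proofs of size $2^{\Omega(L^{1/3})}$.*

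### 5.3 Simulating Spatial Branch-and-Cut

A *bisection tree* is a spatial tree in which every branching halves the current interval of one variable.

**Theorem 3.** *Suppose that a spatial tree with $T$ leaves and weight $\Gamma$ proves the bound $\tau$ for (1). Let $0<\varepsilon\le1$, and let $P$ be the LP relaxation of (5).*

*(a) If the tree is a bisection tree that halves no variable more than $L$ times on a path, and $4^{-L}\Gamma\le\varepsilon/2$, then*
$$\operatorname{len}(P,\langle f\rangle-\tau+\varepsilon)\le T\,N^{O(1)}.$$

*(b) If the tree is arbitrary, $f$ is affine, and $2^{-L}(\Gamma+\|f\|)\le\varepsilon/16$, then*
$$\operatorname{len}(P,f-\tau+\varepsilon)\le N^{O(1)}\,T^{O(\log N)}.$$

*Proof.* (a) Replace each bisection by a branching on the next digit of the same variable. At a leaf, all inequalities in $\mathcal G$ are then valid. Applying Theorem 2 to the $O(n^2)$ terms of (2) gives
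$$\chi(\langle f\rangle-\tau)-(1-\chi)\ge-\varepsilon/2.$$
So either $\langle f\rangle\ge\tau-\varepsilon$ is valid or the polytope is empty. Lemma 1 removes the branchings.

(b) Apply Lemma 5 to $f-\tau+\varepsilon/2$. In the nonnegative and the small cases, $f\ge\tau-\varepsilon$ is already valid. In the remaining cases, $f\le\tau-\varepsilon/2$ is valid, and we derive a contradiction. We use the recursion on the smaller subtree due to Fleming et al. [14].

For affine $g$, put $\tilde g:=g+2^{1-L}\|g\|$. Call a polytope $P'\subseteq P$ *admissible* for a node if $f\le\tau-\varepsilon/2$ is valid for it, and so is $\tilde g\ge0$ for every branching inequality $g\ge0$ on the path to the node. We bound $\operatorname{len}(P',-1)$ by induction on the number $T'$ of leaves below the node.

At a leaf, apply Theorem 2 to the squares in (2) and to the products $\tilde g\tilde g'$. Expanding these products gives
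$$\langle gg'\rangle\ge-(4\cdot2^{-L}+5\cdot4^{-L})\|g\|_*\|g'\|_*\ge-7\cdot2^{-L}\|g\|_*\|g'\|_*.$$
The linearized right-hand side of (2) is therefore at least $-7\varepsilon/16$, while the left-hand side is at most $-\varepsilon/2$. This contradiction costs at most $K_1=N^{O(1)}$ cuts.

At an inner node, let the child $-g\ge0$ have $T_1$ leaves and the child $g\ge0$ have $T_2\ge T_1$ leaves. We derive $\tilde g\ge0$ by applying Lemma 5 to $g$. The nonnegative and the small cases need no cuts. In each of the at most $K=O(N^3)$ nonpositive cases, the polytope is admissible for the smaller child and is refuted by induction. Once $\tilde g\ge0$ is derived, the polytope is admissible for the larger child.

Let $K_0=O(N^4)$ be the overhead in Lemma 5, and set $p:=\log_2(K+1)$. By convexity,
$$(T_1+T_2)^p-T_2^p\ge(2T_1)^p-T_1^p=KT_1^p.$$
Induction thus gives $\operatorname{len}(P',-1)\le(K_0+K_1)(T')^p-K_0$. ∎

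Two elementary examples show that spatial trees cannot simulate cuts on F-NMDT. The second uses disjoint copies of one gadget, as in [4, Theorem 2.2].

**Proposition 1.** *(a) Consider minimizing $x_2-x_3$ over $[0,1]^3$ subject to $(1+x_1)(x_2-x_3)\ge0$, and let $0<\varepsilon\le1$. Every spatial tree with axis-parallel branching that proves the bound $-\varepsilon$ has at least $1/(4\varepsilon)$ leaves. F-NMDT of depth $L=\lceil\log_2(64/\varepsilon)\rceil$ proves this bound with $L^{O(1)}$ lift-and-project cuts.*

*(b) Consider minimizing $\sum_i(x_i^2-x_i)$ over $[0,1]^n$ subject to $x_i(x_i-\frac34)\ge0$ and $(1-x_i)(\frac14-x_i)\ge0$ for all $i$. Every spatial tree that proves a bound above $-\frac1{12}$ has at least $2^n$ leaves. F-NMDT of any depth $L\ge1$ proves the bound $0$ with $n$ lift-and-project cuts.*

*Proof.* Suppose that a distribution on the region of a leaf gives every $q_r$ a nonnegative mean. Averaging (2) then shows that $\chi=1$ and that the mean of $f$ is at least $\tau$.

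(a) The square $\{x_2=x_3\}$ is covered by the leaves. Let a leaf meet it in $[a_0,a_1]\times I$, where $I$ has length $h$. Take two equally likely points of the leaf: one with $x_1=a_0$ and $x_2-x_3=-h$, and one with $x_1=a_1$ and $x_2-x_3=h(1+a_0)/(1+a_1)$. The constraint has mean zero, and $f$ has mean at most $-(a_1-a_0)h/4$. So each leaf covers an area of at most $4\varepsilon$ in the coordinates $(x_1,x_2)$.

On the other hand, branching on $x_2-x_3$ gives a tree with two leaves and weight $2$ for the bound $0$, because $f=q_1+x_1(x_3-x_2)$. Now apply Theorem 3(b).

(b) Suppose that a leaf contains two distinct points of $\{0,1\}^n$. Take the uniform distribution on them and their midpoint. All constraints have nonnegative mean, and $f$ has mean at most $-\frac1{12}$. This proves the lower bound.

In F-NMDT, $\beta_{i1}=0$ implies $\langle x_i^2\rangle\le x_i/2$ by (M1) and (M3). The first constraint then forces $x_i=0$. The case $\beta_{i1}=1$ is symmetric. So $\langle x_i^2-x_i\rangle\ge0$ is a lift-and-project cut. ∎

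## 6 Conclusion

We compared two MIP relaxations that have the same binary variables and the same dual bound. In D-NMDT, a single PSD cut in two variables can be superpolynomially hard for split cuts and variable branching. In F-NMDT, lift-and-project cuts recover PSD and RLT cuts in polynomial size and approximately simulate spatial branch-and-cut. Thus the loss of quadratic structure observed in [6] is a provable property of D-NMDT, and it can be avoided at the price of a factor $O(L)$ in size.

Several questions remain open. The coefficient $\alpha$ in Theorem 1 depends on $L$, and we do not know whether the bound can be raised to $2^{\Omega(L)}$. The theorem does not cover objective cutoffs or branching on general disjunctions. Our upper bounds count cuts. They do not bound the encoding length of the cuts or provide a separation routine, and we have not tested F-NMDT computationally.

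## A Detailed Proof of Lemma 3

We first treat exact zeros in one block. For $b\in Q$ and a set $G$ of pairs, let $B(b,G)$ be the set of vectors in $B$ that agree with $b$ on $G$.

**Lemma 6.** *Let $r$ be an integer with $1\le r\le m/6$. Let $c=\ell Y+a$ be nonnegative on $B$, where $\ell$ and $a$ are affine. Call $b\in Q$* exceptional *if $c(b)=0$, but $c$ does not vanish identically on any face $B(b,G)$ with $|G|\le6r$. Then at most a fraction $2^{1-r/20}$ of $Q$ is exceptional.*

*Proof.* A *couple* for an affine function is a set of two indices $j,k$ at which its coefficients differ. Couples are *disjoint* if no pair meets two of them. For uniform $b\in Q$, each of the patterns $(b_j,b_k)=(0,1)$ and $(1,0)$ has probability at least $\frac14$. The patterns of disjoint couples are independent.

*Case 1: $\ell$ has fewer than $2r$ disjoint couples.* A maximal disjoint family meets a set $G_1$ of at most $4r$ pairs, and all coefficients of $\ell$ outside $G_1$ are equal. Condition on the values of $b$ on $G_1$. On $B(b,G_1)$, the function $\ell$ is constant, so $c$ agrees there with an affine function $\hat c$.

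Suppose that $\hat c$ has $r$ disjoint couples outside $G_1$. At a zero of $c$, one pattern of each couple is excluded, because exchanging its two entries would make $c$ negative. A zero thus has conditional probability at most $(3/4)^r$.

Otherwise, fixing at most $2r$ further pairs makes $\hat c$ constant on the face, and no zero is exceptional.

*Case 2: $\ell$ has $2r$ disjoint couples.* Let $Z$ be the set of zeros of $c$ in $Q$, and let $\zeta$ be its density. We show that $\zeta$ is small.

First, we find a large subset of $Z$ on which $\ell$ is constant. Split the pairs into three groups of size at least $\lfloor m/3\rfloor\ge2r$. Draw $b,\bar b\in Q$ independently, and form the eight vectors that agree with $b$ or $\bar b$ on each group. By three applications of the Cauchy–Schwarz inequality, all eight lie in $Z$ with probability at least $\zeta^8$.

Except with probability $3\cdot4^{-r}$, the parts $v_1,v_2,v_3$ of $b-\bar b$ on the three groups are all nonzero. Then $Y(v_i)\ne0$, because the $\gamma_j$ are distinct powers of two. If all eight vectors lie in $Z$, the second differences of $c$ vanish:
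$$\ell^\circ(v_i)Y(v_k)+\ell^\circ(v_k)Y(v_i)=0\qquad(i\ne k).$$
Any two of the three ratios $\ell^\circ(v_i)/Y(v_i)$ thus sum to zero, so all three are zero. Hence $\ell(b)=\ell(\bar b)$. Fixing a suitable $\bar b$, we obtain a value $\ell_0$ such that $Z_0:=Z\cap\{\ell=\ell_0\}$ has density at least $\zeta^8-3\cdot4^{-r}$.

Next, we bound the density of $Z_0$ from above. Choose $r$ disjoint couples that avoid the first $r$ pairs. For such a couple $\{j,k\}$, let $v$ be the difference of the $j$-th and the $k$-th unit vector. For $b\in Z_0$,
$$c(b\pm v)=\pm\ell^\circ(v)\big(Y(b\pm v)-\theta_v\big),\qquad\theta_v:=-\frac{\ell_0Y(v)+a^\circ(v)}{\ell^\circ(v)}.$$
The first $r$ pairs of a vector in $B$ confine its value of $Y$ to an interval, and the $2^r$ intervals arising from $Q$ are disjoint. Except with probability $r2^{-r}$, the interval of $b$ contains none of the $r$ numbers $\theta_v$.

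In that event, $Y-\theta_v$ has a fixed nonzero sign on the interval. Since $c\ge0$ on $B$, one of the two patterns of each couple is then excluded for $b\in Z_0$. Which pattern it is depends only on the first $r$ pairs. So $Z_0$ has density at most $r2^{-r}+(3/4)^r$.

Altogether,
$$\zeta^8\le3\cdot4^{-r}+r2^{-r}+(3/4)^r\le3\,(3/4)^r,$$
which gives $\zeta\le2^{1-r/20}$. ∎

*Proof of Lemma 3.* We first extend Lemma 6 to two blocks. Let $c\in\mathcal V$ be nonnegative. Put $r_2:=\lfloor m/120\rfloor$ and $r_1:=\lfloor\rho m\rfloor$. Here the constant $\rho\in(0,1/120]$ is so small that, for large $m$, there are at most $2^{r_2/40}$ faces $B(b,G)$ with $b\in Q$ and $|G|\le6r_1$.

For each $b'\in Q$, apply Lemma 6 with $r_1$ to $c(\cdot,b')$. For each face $B_1$ of the kind just counted, apply it with $r_2$ to the function $b'\mapsto\sum_{b\in B_1}c(b,b')$. All these functions have the required form. The total probability of an exception is at most
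$$2^{1-r_1/20}+2^{r_2/40}\,2^{1-r_2/20}=2^{-\Omega(m)}.$$
We have shown:

$(\ast)$ Except with probability $2^{-\Omega(m)}$, if $c(\sigma)=0$, then $c$ vanishes on a face $X(\sigma,G')$ with $|G'|\le m/10$.

It remains to pass from zeros to small values. The space $\mathcal V$ has dimension at most $D:=3(4m+1)$. After scaling by $2^t$, its generators take integer values in $[0,2^t]$. The nonnegative functions in $\mathcal V$ form a pointed polyhedral cone. By Cramer's rule, each extreme ray of this cone contains a nonzero function with integer values in $[0,U]$, where $U:=(D2^t)^D$.

By Carathéodory's theorem, $c=\sum_{i=1}^{D'}\mu_ig_i$ with $D'\le D$ such functions $g_i$ and $\mu_1\ge\mu_2\ge\dots\ge0$. Apply $(\ast)$ to each of the partial sums $g_1+\dots+g_i$, and let $\sigma$ avoid all the exceptional sets.

If all $g_i$ vanish at $\sigma$, then $c$ vanishes on a face $X(\sigma,G')$ with $|G'|\le m/10$. Otherwise, let $i$ be the first index with $g_i(\sigma)>0$, so that $c(\sigma)\ge\mu_i$. Then $g_1,\dots,g_{i-1}$ all vanish on such a face, and on that face
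$$c\le DU\mu_i\le DU\,c(\sigma).$$
Since $t=O(m^2)$, the number $A:=DU$ is $2^{O(m^3)}$. ∎
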